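\documentclass[technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Minimum-Rank Consensus Controller Design for Every Coupling Strength via Zero Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear time-invariant diffusive controllers that bring identical agents to consensus for every positive coupling strength, without knowledge of the graph. The agents are stabilizable, and their eigenvalues lie in the closed left half plane, with at least one on the imaginary axis. For every such agent we determine the least number $r$ of scalar signals that must be exchanged. On directed graphs with a spanning tree, $r$ is the largest algebraic multiplicity of an imaginary eigenvalue. On connected undirected graphs, it is the largest of the geometric multiplicities and the halved algebraic multiplicities of these eigenvalues, rounded up. At most $r-1$ controller states are needed. Under an explicit rank condition, which covers single-input agents, integrator chains and agents with actuator lags, the least number of states for $m$ inputs is $\max\{r-m,0\}$. Finally, for two-input agents on undirected graphs, we give a necessary and sufficient condition for a static gain to suffice.
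\end{abstract}

\section{Introduction}

Vehicle formations, sensor networks and other multi-agent systems (MASs) change their size and topology during operation. Their controllers should therefore be computed from the agent model alone. For agents with dynamics $(A,B)$, the standard consensus law is
\begin{equation}\label{static}
u_i=-\mu K\sum_{j}a_{ij}(x_i-x_j),\quad i=1,\ldots,N,
\end{equation}
with coupling strength $\mu>0$ and edge weights $a_{ij}\ge0$. Classical designs bound $\mu$ from below in terms of the Laplacian spectrum \cite{Li}. Nguyen \cite[Th.~3]{Nguyen} stated that on connected undirected graphs an LQR gain works for every $\mu>0$ if $(A,B)$ is controllable and $A$ has no eigenvalue with positive real part. He also reduced the rank of $K$ to at most the number of eigenvalues to be moved \cite[Th.~4]{Nguyen}.

The first statement does not hold in this generality. Tegling, Bamieh and Sandberg \cite{Tegling} showed that no fixed gain works for integrators of order three or more, nor for double integrators on directed graphs. Tuna \cite{Tuna} had shown, in dual form and for directed graphs, that a gain exists if $A$ is neutrally stable or $B$ has full row rank, but not in general. Dynamic controllers that exchange no controller states are studied in \cite{Liu1}. When such states are exchanged, the protocol of Liu et al.\ \cite{Liu2} handles all agents of the above class, using $n$ states and $n$ signals for agents of dimension $n$. The serial consensus of \cite{Hansson} treats high-order integrators by multi-hop communication. This leaves two questions: how many signals and states are needed, and when is (\ref{static}) enough?

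The first contribution of this paper is \emph{the exact minimum number of exchanged signals for every stabilizable agent of this class, on undirected and on directed graphs}. The minimum $r$ is given in (\ref{rdef}), and it is attained with at most $r-1$ controller states. No genericity of $B$ is assumed. Under a rank condition on $(A,B)$ the number of states is minimal too, and a static gain then exists if and only if $r\le\operatorname{rank}B$. This corrects \cite[Th.~3]{Nguyen}, extends it to directed graphs, and replaces the rank bound of \cite[Th.~4]{Nguyen} by the optimal one.

The second contribution is \emph{a complete criterion for the existence of a static gain for two-input agents on undirected graphs}. Besides the multiplicities there are exactly two obstructions, and neither is visible in the Jordan form of $A$.

The construction uses two classical ideas: closing loops one at a time \cite{Mayne}, and the diagonal scaling by which Fisher and Fuller \cite{FF} and Ballantine \cite{Ball} stabilize a constant matrix. Here the scaling has to work uniformly on a half plane and at multiple poles on its boundary.

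Section~\ref{s2} formulates the problem. Section~\ref{s3} gives the lower bounds and the design. Section~\ref{s4} treats two-input agents and gives examples, and Section~\ref{s5} concludes.

\section{Controller Class and Design Equivalence}\label{s2}

\subsection{Preliminaries}

Let $\GG_1$ be the class of weighted directed graphs with a spanning tree, and $\GG_2$ the class of connected weighted undirected graphs, of any size. The index $\nu\in\{1,2\}$ always refers to these classes. Put $\Gamma_1=\{\gamma\in\C:\re\gamma>0\}$ and $\Gamma_2=(0,\infty)$.

We write $\HH=\{s:\re s\ge0\}\cup\{\infty\}$ and $w_\lambda=1/(s-\lambda)$. Neighborhoods of $\HH$ are taken in the Riemann sphere and are symmetric about the real axis. A function is \emph{real} if $g(\bar s)=\overline{g(s)}$. For a column $b$, the space of complex rows $y$ with $yb=0$ is denoted by $b^\perp$.

\subsection{Agents and Controllers}

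The agents are $\dot x_i=Ax_i+Bu_i$, where $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ has rank $m$. Throughout, we assume the following.
\begin{itemize}
\item[{\bf A1:}] No eigenvalue of $A$ has positive real part, and the set $\Lambda$ of eigenvalues on the imaginary axis is nonempty.
\item[{\bf A2:}] $(A,B)$ is stabilizable.
\end{itemize}
For $\lambda\in\Lambda$, let $n_\lambda$ and $d_\lambda$ be the algebraic and geometric multiplicities. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the sizes of the Jordan blocks at $\lambda$, padded with zeros. Define
\begin{equation}\label{rdef}
r_\lambda=\max\{d_\lambda,\lceil n_\lambda/\nu\rceil\},\qquad r=\max_{\lambda\in\Lambda}r_\lambda .
\end{equation}
Let $W_\lambda$ be the left eigenspace at $\lambda$. Let $Y_s$ be the complex span of the left generalized eigenvectors for eigenvalues with negative real part. Put
\begin{equation}\label{rho}
Y_\lambda=\begin{cases}Y_s+W_\lambda,&\nu=1,\\ Y_s+\sum_{\eta\in\Lambda}W_\eta,&\nu=2,\end{cases}
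\end{equation}
and $\rho_\lambda=\dim(Y_\lambda B)$. The Hautus test gives $d_\lambda\le\rho_\lambda\le m$.

We consider the controllers
\begin{equation}\label{ctl}
\begin{aligned}
y_i&=Cx_i+D\xi_i,& \zeta_i&=\mu\textstyle\sum_ja_{ij}(y_i-y_j),\\
\dot\xi_i&=F\xi_i-E\zeta_i,& u_i&=H\xi_i-J\zeta_i,
\end{aligned}
\end{equation}
with real matrices. The \emph{rank} $\ell=\dim y_i$ is the number of exchanged signals, and $q=\dim\xi_i$ is the number of states. For $q=0$ we recover (\ref{static}) with $K=JC$. The least possible $\ell$ is then $\operatorname{rank}K$, which is called the order in \cite{Nguyen}.

\begin{defi}
The controller (\ref{ctl}) is \emph{universal} for $\GG_\nu$ if $x_i-x_j\to0$ and $\xi_i-\xi_j\to0$ for all $i,j$, all initial states, all graphs in $\GG_\nu$ and all $\mu>0$.
\end{defi}

\subsection{Design Equivalence}

Put
\[
\cA=\begin{bmatrix}A&BH\\0&F\end{bmatrix},\quad \cB=\begin{bmatrix}BJ\\E\end{bmatrix},\quad \cC=\begin{bmatrix}C&D\end{bmatrix}.
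\]

\begin{lem}\label{equiv}
The controller is universal for $\GG_\nu$ if and only if $\cA-\gamma\cB\cC$ is Hurwitz for all $\gamma\in\Gamma_\nu$.
\end{lem}
\begin{IEEEproof}
The Laplacian of a graph in $\GG_\nu$ has a simple zero eigenvalue, and its other eigenvalues lie in $\Gamma_\nu$. Consensus holds if and only if $\cA-\gamma\cB\cC$ is Hurwitz whenever $\gamma/\mu$ is one of the latter \cite{Li}. A ring with forward weight $a$ and backward weight $a'$ has the eigenvalue
\[
(a+a')(1-\cos\tfrac{2\pi}N)-\mathrm{i}(a-a')\sin\tfrac{2\pi}N .
\]
Hence every $\gamma\in\Gamma_\nu$ occurs.
\end{IEEEproof}

\section{Minimum-Rank Distributed Consensus Design}\label{s3}

\subsection{Lower Bounds}

\begin{thm}\label{lower}
Under A1 and A2, every controller (\ref{ctl}) that is universal for $\GG_\nu$ has $\ell\ge r$ and $q\ge r-m$.
\end{thm}
\begin{IEEEproof}
Let $h=\operatorname{rank}\cB\cC\le\min\{\ell,m+q\}$, and fix $\lambda\in\Lambda$. The kernel of $\cA-\lambda I$ has dimension at least $d_\lambda$, and $\cA-\lambda I-\cB\cC$ is invertible. Thus $h\ge d_\lambda$.

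Let $p(s,\gamma)=\det(sI-\cA+\gamma\cB\cC)$. At least $n_\lambda$ roots tend to $\lambda$ as $\gamma\to0$, and none is identically $\lambda$. They have Puiseux expansions $s-\lambda=c\gamma^\alpha(1+o(1))$ with $c\ne0$ and rational $\alpha>0$. The exponents add up to the order of $p(\lambda,\gamma)$ at $\gamma=0$. This order is at most $h$, since $p$ has degree at most $h$ in $\gamma$.

If $\alpha$ has reduced denominator $e$, then the product of $c$ with any $e$th root of unity is also the leading coefficient of a root. For $e\ge3$ one of these products has positive real part, contradicting Lemma~\ref{equiv}. Hence $\alpha=1/2$ or $\alpha\ge1$. For $\nu=1$ the value $1/2$ is excluded, because one of $\pm c\gamma^{1/2}$ has positive real part along some ray in $\Gamma_1$. So all exponents are at least $1/\nu$, and $h\ge n_\lambda/\nu$.
\end{IEEEproof}

\begin{lem}\label{trace}
Let $K$ be a static gain that is universal for $\GG_2$, and $G=K(sI-A)^{-1}B$. Then $\tr G$ has pole order at most two at each $\lambda\in\Lambda$. If $n_\lambda=2$, its coefficient of $w_\lambda^2$ is real.
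\end{lem}
\begin{IEEEproof}
The monic factor of $p$ that contains the roots near $\lambda$ is $\sum_ie_i(\gamma)(s-\lambda)^{n_\lambda-i}$, with $e_i$ analytic at $0$. The preceding proof gives $e_i=O(\gamma^{i/2})$, so $e_i'(0)=0$ for $i\ge3$. Since $\tr G=\partial_\gamma\log p|_{\gamma=0}$, its principal part is $\sum_ie_i'(0)w_\lambda^i$. If $n_\lambda=2$ and $e_2'(0)\ne0$, the two roots satisfy $s-\lambda\sim\pm(-e_2'(0)\gamma)^{1/2}$. This forces $e_2'(0)>0$.
\end{IEEEproof}

\subsection{Admissible Scalar Loops}

We shall make the eigenvalues of the loop transfer matrix functions of the following type.

\begin{defi}
A real function $g$, meromorphic near $\HH$, is \emph{admissible} if:
\begin{itemize}
\item[(a)] $g(s)\neq0$ and $|\arg g(s)|<\nu\pi/2$ at every finite $s\in\HH$ that is not a pole;
\item[(b)] every pole $\lambda\in\HH$ is imaginary, and near it $g=aw_\lambda^\nu+cw_\lambda^{\nu-1}+O(|w_\lambda|^{\nu-2})$ with real $a\ge0$ and $\re c>0$;
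\item[(c)] $1/g=\alpha s+\beta+O(1/s)$ at infinity, with $\alpha>0$, and with $\beta>0$ if $\nu=1$.
\end{itemize}
\end{defi}
The coefficient of $w_\lambda^\nu$ is called the \emph{top coefficient} $a_\lambda(g)$.

\begin{lem}\label{robust}
Let $g$ be admissible with pole set $P$ in $\HH$, and let $\Omega$ be a neighborhood of $\HH$. Let $g_t$ be real, holomorphic on $\Omega\setminus P$ and zero at infinity. At each $\lambda\in P$, let it have pole order at most $\nu$ and $a_\lambda(g_t)\ge0$. If $g_t\to g$ locally uniformly on $\Omega\setminus P$ as $t\to0$, then $g_t$ is admissible for small $t$.
\end{lem}
\begin{IEEEproof}
By Cauchy's formula the Laurent coefficients converge and the remainders are uniformly bounded. This gives (b) and (c).

On $\HH$ we have $\re w_\lambda\ge0$. Hence, for some constant $M$,
\[
\re(g_t/w_\lambda^{\nu-1})\ge\re c_t-M|s-\lambda|>0
\]
on a fixed half disc about $\lambda\in P$, which gives (a) there. Near infinity, (c) gives $\re(1/g_t)>0$ for $\nu=1$ and $\re(sg_t)>0$ for $\nu=2$, and (a) follows again. On the compact remainder of $\HH$, (a) follows from uniform convergence.
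\end{IEEEproof}

\subsection{Zero Dynamics}

In this subsection $B$ need not have full column rank. Let $b\in\im B$, let $k$ be a real row with $kb\ne0$, and put $g=k(sI-A)^{-1}b$. The \emph{zero dynamics} $(A',B')$ is the pair induced on $\R^n/\R b$ by $A(I-bk/kb)$ and $B$. Its rows are the $y\in b^\perp$, and
\begin{equation}\label{rows}
yA'=yA-(yAb/kb)\,k .
\end{equation}
Quantities attached to this pair carry a prime.

In a basis made of $b$ and a basis of $\ker k$, elementary operations reduce the pencil $\left[\begin{smallmatrix}sI-A&-b\\k&0\end{smallmatrix}\right]$ to $\diag(I_2,sI-A')$. Comparing determinants gives
\begin{equation}\label{z1}
\det(sI-A')=\det(sI-A)\,g(s)/kb .
\end{equation}
With $R=(sI-A)^{-1}$, for $y\in b^\perp$ and any column $v$ we also have
\begin{equation}\label{z2}
yRv-(yRb)(kRv)/g=y(sI-A')^{-1}v .
\end{equation}
Indeed, $x=Rv-Rb(kRv)/g$ satisfies $kx=0$ and $(sI-A)x\equiv v$ modulo $b$.

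Call $b$ \emph{maximal} if, for each $\lambda\in\Lambda$, its component in the generalized eigenspace generates a Jordan chain of length $\kappa_1$. By A2, this holds outside finitely many proper subspaces of $\im B$. For maximal $b$, a suitable $k$ gives $g$ any conjugate-symmetric principal parts of orders at most $\kappa_1$ on $\Lambda$. We fix at each $\lambda$ a Jordan decomposition whose first chain is generated by the component of $b$.

Let $\cK(b)$ be the real space of rows $k$ for which $g$ has pole order at most $\nu$ and a real top coefficient at each $\lambda\in\Lambda$.

\begin{defi}
The pair $(b,k)$ is a \emph{regular step} if $b$ is maximal and, for every $\lambda\in\Lambda$:
\begin{itemize}
\item[(R1)] $g$ is admissible and has pole order $o=\min\{\nu,\kappa_1\}$ at $\lambda$;
\item[(R2)] if $d_\lambda\ge2$, then $k$ is nonzero on the eigenvector of the second chain;
\item[(R3)] if $d_\lambda=1$ and $n_\lambda>\nu$, then $kx\ne0$ for some $x$ with $(A-\lambda I)x\in B\C^m$.
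\end{itemize}
\end{defi}

\begin{lem}\label{step}
After a regular step, $(A',B')$ is stabilizable, and its eigenvalues outside $\Lambda$ have negative real part. Its block sizes at $\lambda\in\Lambda$ are
\begin{equation}\label{sizes}
\kappa_1+\kappa_2-o,\ \kappa_3,\ \kappa_4,\ldots
\end{equation}
Consequently $r'_\lambda=r_\lambda-1$ and $o'\le o$, where both numbers are zero if $\lambda$ is not an eigenvalue of $A'$.
\end{lem}
\begin{IEEEproof}
The location of the eigenvalues follows from (\ref{z1}).

Consider the above pencil over the functions holomorphic at $\lambda$. Eliminate the input, the other spectral components, and all coordinates of each chain except that of the eigenvector. Apart from an identity block, this leaves
\[
\begin{bmatrix}(s-\lambda)^{\kappa_1}g&h_2\ \cdots\ h_{d_\lambda}\\0&\diag\big((s-\lambda)^{\kappa_i}\big)_{i\ge2}\end{bmatrix},
\]
where $h_i(\lambda)$ is the value of $k$ on the $i$th eigenvector. If $d_\lambda=1$, this proves (\ref{sizes}). Otherwise $h_2$ is a unit by (R2). Use the second column to clear $h_3,h_4,\ldots$. The entries this creates in the second row can be cleared by the lower rows, since $\kappa_i\le\kappa_2$. The leading $2\times2$ block then has Smith form $\diag(1,(s-\lambda)^{\kappa_1+\kappa_2-o})$, which proves (\ref{sizes}).

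If $o=\nu$, then $\lceil n_\lambda/\nu\rceil$ drops by one, and so does $d_\lambda$ when $d_\lambda\ge2$. If $o<\nu$, all blocks have size one and one of them disappears. In both cases $r'_\lambda=r_\lambda-1$ and $o'\le o$.

Finally, let $y$ be a left eigenvector of $A'$ at $\lambda$ with $yB=0$. Since $\lambda$ is still an eigenvalue, either (R2) or (R3) applies. By (\ref{rows}), $y(A-\lambda I)=\theta k$ for some $\theta$, and $\theta\ne0$ by A2. Thus $k$ vanishes on every $x$ with $(A-\lambda I)x\in B\C^m$, including the eigenvectors. This is a contradiction.
\end{IEEEproof}

\begin{lem}\label{exist}
Let $b$ be maximal, with $Y_sb\ne0$ if $\nu=1$.
\begin{itemize}
\item[(i)] On a nonempty open subset of $\cK(b)$, (R1) and (R2) hold and $\rho'_\lambda\ge\rho_\lambda-1$ at each imaginary eigenvalue of $A'$. If $\nu=1$ and some $\rho_\lambda\ge2$, then also $Y'_sB'\ne0$ there.
\item[(ii)] If $\rho_\lambda\ge2$, then (R3) holds at $\lambda$ outside a proper subspace of $\cK(b)$.
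\end{itemize}
\end{lem}
\begin{IEEEproof}
(i): We first find an admissible $g^0$ with a simple pole at each point of $\Lambda$. Let $\delta=\prod_{\lambda\in\Lambda}(s-\lambda)$ and $\theta=\delta'/\delta=\sum_\lambda w_\lambda$.

For $\nu=1$, the minimal polynomial of $b$ under $A$ has a root $\sigma$ with $\re\sigma<0$. Choose a real $k_s\in Y_s$ with $k_s(sI-A)^{-1}b=w_\sigma+w_{\bar\sigma}$. Then $g^0=\theta+w_\sigma+w_{\bar\sigma}$ is admissible.

For $\nu=2$, take $k_s=0$ and $g^0=\theta+t\delta''/\delta$ with small $t>0$. We have $\re\theta\ge0$ on $\HH$. A finite zero $s_0\in\HH$ of $\theta$ is imaginary, and
\[
(\delta''/\delta)(s_0)=\theta'(s_0)=\textstyle\sum_\lambda|s_0-\lambda|^{-2}>0 .
\]
So $\re g^0>0$ on a fixed half disc about $s_0$. On the rest of $\HH$ the proof of Lemma~\ref{robust} applies.

Next choose conjugate-symmetric rows $y_\lambda\in W_\lambda$ with $y_\lambda b=1$, each maximizing $\dim((Y_s+\C y_\lambda)B)$. Let $c_\lambda$ be the residues of $g^0$. The row $k^0=k_s+\sum c_\lambda y_\lambda$ lies in $\cK(b)$ and realizes $g^0$.

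The space $V=Y_s+\operatorname{span}\{y_\lambda\}$ is $A$-invariant and contains $k^0$. For $k=k^0$, (\ref{rows}) shows that $V\cap b^\perp$ is $A'$-invariant. Applying (\ref{z1}) to the quotient system with row space $V$ gives $V\cap b^\perp\subset Y'_s$. For every $k$, (\ref{rows}) also gives $W_\eta\cap b^\perp\subset W'_\eta$. Moreover,
\[
Y_\lambda\cap b^\perp\subset(V\cap b^\perp)+\textstyle\sum_\eta(W_\eta\cap b^\perp),
\]
where $\eta$ runs over the eigenvalues used in (\ref{rho}). The image of the right side under $B$ therefore has dimension at least $\rho_\lambda-1$. If $\nu=1$ and some $\rho_\lambda\ge2$, the choice of $y_\lambda$ gives $\dim VB\ge2$, so $(V\cap b^\perp)B\ne0$.

For $k$ near $k^0$, the stable spectral subspace at $k^0$ moves continuously and stays inside $Y'_s$. Rank is lower semicontinuous, so both bounds persist.

Restrict $k$ further by requiring $a_\lambda(g)>0$ whenever $\kappa_1\ge\nu$. This leaves a nonempty open subset of $\cK(b)$, on which (R1) holds by Lemma~\ref{robust}. The space $\cK(b)$ contains all rows that annihilate the cyclic subspace of $b$, and the eigenvector of the second chain is not in that subspace. Thus (R2) removes only finitely many proper subspaces.

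(ii): Let $d_\lambda=1$. Since $\rho_\lambda\ge2$, there is $v\in B\C^m$ with $W_\lambda v=0$ and $Y_\lambda v\ne0$. Then $v=(A-\lambda I)x$ for some $x$. Let $\hat Y$ be the sum in (\ref{rho}) without $W_\lambda$. It is $A$-invariant and $\hat Yv\ne0$, so $\hat Yx\ne0$. Since $\hat Y$ lies in the complex span of $\cK(b)$, the claim follows.
\end{IEEEproof}

\subsection{Closing All Loops}

\begin{thm}\label{close}
Let A1 and A2 hold, and let $(b_j,k_j)$, $j=1,\ldots,r$, be regular steps, each applied to the zero dynamics of the previous one. Lift $b_j$ to $Bv_j\in\R^n$, and regard $k_j$ as a row on $\R^n$. Then there are rows $k_j(\varepsilon)\to k_j$ such that
\[
K=\textstyle\sum_{j=1}^r\varepsilon^{j-1}v_jk_j(\varepsilon)
\]
is universal for $\GG_\nu$ for all small $\varepsilon>0$.
\end{thm}
\begin{IEEEproof}
Let $g_j$ be the function of step $j$, and $o_j$ its pole order at a given $\lambda\in\Lambda$. By Lemma~\ref{step}, $o_1\ge o_2\ge\cdots$ and $\sum_jo_j=n_\lambda$. The largest block at $\lambda$ before step $j$ has size
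\begin{equation}\label{big}
\kappa_1+\cdots+\kappa_j-o_1-\cdots-o_{j-1}.
\end{equation}
Fix a neighborhood $\Omega$ of $\HH$ whose closure avoids the stable eigenvalues of $A$ and the stable poles and zeros of all $g_j$.

\emph{Step 1: matching the principal parts.} For variable rows $\hat k_i$, let $G$ be the $r\times r$ matrix with entries $\varepsilon^{i-1}\hat k_i(sI-A)^{-1}b_j$. Let $c_j$ be the sum of its principal minors of order $j$, and put
\[
\hat g_j=\varepsilon^{-j(j-1)/2}c_j/(g_1\cdots g_{j-1}).
\]
This expression is polynomial in $\varepsilon$ and the rows. By the local Smith form of $sI-A$ and the Cauchy--Binet formula, each minor of order $j$ has pole order at most $\kappa_1+\cdots+\kappa_j$ at $\lambda$. So the pole order of $\hat g_j$ is at most (\ref{big}).

At $\varepsilon=0$ only the leading minor contributes to $\hat g_j$, which then depends only on $\hat k_1,\ldots,\hat k_j$. Suppose that $\hat k_i=k_i$ for $i<j$ and that $\hat k_j$ vanishes on $b_1,\ldots,b_{j-1}$. By repeated use of (\ref{z2}), $\hat g_j$ is then the transfer function from $b_j$ to $\hat k_j$ in the system of step $j$. Since $b_j$ is maximal there, all conjugate-symmetric principal parts of orders up to (\ref{big}) occur.

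At $\varepsilon=0$ and $\hat k=k$, the map from the rows to these principal parts thus has a block triangular derivative with surjective diagonal blocks. The implicit function theorem gives $k_j(\varepsilon)\to k_j$ for which $\hat g_j$ and $g_j$ have the same principal parts on $\Lambda$. Both functions vanish at infinity, where the zero of $g_j$ is simple. Hence, with $\hat z_j=\varepsilon^{j-1}g_j$,
\[
c_j=\hat z_1\cdots\hat z_j(1+\delta_j),
\]
where $\delta_j$ is holomorphic on $\Omega$, vanishes at the poles of $g_j$, and tends to zero uniformly.

\emph{Step 2: the eigenvalues of $G$.} They solve $\sum_{i=0}^r(-1)^ic_iz^{r-i}=0$, where $c_0=1$. Substitute $z=\hat z_jy$ and divide by $\hat z_1\cdots\hat z_{j-1}\hat z_j^{\,r-j+1}$. With $\delta_0=0$, this gives
\begin{equation}\label{scaled}
\textstyle\sum_{i=0}^r(-1)^i(1+\delta_i)\pi_iy^{r-i}=0,
\end{equation}
where
\[
\pi_i=\prod_{l=i+1}^{j-1}\frac{\hat z_j}{\hat z_l}\ \ (i<j),\qquad \pi_i=\prod_{l=j+1}^{i}\frac{\hat z_l}{\hat z_j}\ \ (i\ge j).
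\]
Here $\pi_{j-1}=\pi_j=1$. Because the pole orders do not increase, the other $\pi_i$ are holomorphic on $\Omega$ and tend to zero uniformly.

In the limit, $y=1$ is a simple root of (\ref{scaled}). It continues to a unique real holomorphic root $y_j(s)$ that tends to $1$ uniformly. The functions $z_j=\hat z_jy_j$ are distinct for small $\varepsilon$, so they are all the eigenvalues of $G$.

Suppose that $o_j=\nu$ at $\lambda$, and let $j_0$ be the last index with this property. For $i>j_0$ we have $\pi_i(\lambda)=0$. For $i\le j_0$, $\pi_i(\lambda)$ is real and $\delta_i(\lambda)=0$. So (\ref{scaled}) has real coefficients at $\lambda$, and $y_j(\lambda)$ is real by uniqueness. Lemma~\ref{robust}, applied to $g_jy_j$, now shows that $z_j$ is admissible. It has the same pole orders as $g_j$.

\emph{Step 3: stability.} We have
\begin{equation}\label{prod}
\det(sI-A+\gamma BK)=\det(sI-A)\prod_{j=1}^r(1+\gamma z_j).
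\end{equation}
For $\gamma\in\Gamma_\nu$, no factor $1+\gamma z_j$ has a zero in $\HH$, since $|\arg(\gamma z_j)|<\pi$ at finite regular points. At $\lambda\in\Lambda$ the pole orders of the factors add up to $n_\lambda$, so they cancel the zero of $\det(sI-A)$ exactly. Lemma~\ref{equiv} completes the proof.
\end{IEEEproof}

We can now attain the bound on the rank for every agent.

\begin{thm}\label{main}
Under A1 and A2, for $\nu=1$ and for $\nu=2$, the minimum rank of a controller (\ref{ctl}) that is universal for $\GG_\nu$ equals $r$. It is attained with
\begin{equation}\label{qdef}
q=\max_{\lambda\in\Lambda}\max\{r_\lambda-\rho_\lambda,0\}\le r-1
\end{equation}
states. In particular, if $\rho_\lambda\ge r_\lambda$ for all $\lambda\in\Lambda$, then a static gain of rank $r$ is universal.
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{lower}, only existence has to be shown.

Suppose first that $\rho_\lambda\ge r_\lambda$ for all $\lambda$, and that $Y_sB\ne0$ if $\nu=1$. A generic $b\in\im B$ meets the hypothesis of Lemma~\ref{exist}. Wherever (R3) applies we have $\rho_\lambda\ge r_\lambda\ge2$, so that lemma gives a regular step. If $r\ge2$, Lemmas~\ref{step} and~\ref{exist} show that the zero dynamics satisfies the same hypotheses with $r-1$ in place of $r$. We obtain $r$ regular steps, and Theorem~\ref{close} applies.

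Next suppose that $\rho_\lambda\ge r_\lambda$ for all $\lambda$, that $\nu=1$, and that $Y_sB=0$. Then $d_\lambda=\rho_\lambda\ge n_\lambda$, so $A$ is neutrally stable, and we use the gain of \cite{Tuna}. For generic $U\in\R^{m\times r}$ the pair $(A,BU)$ is stabilizable. Choose coordinates with $A=\diag(S,A_s)$, where $S=-S^T$ and $A_s$ is Hurwitz. Let $B_0$ be the first block of $BU$, and take $K=U[B_0^T\ \ 0]$. An eigenpair $(s,x)$ of $S-\gamma B_0B_0^T$ satisfies
\[
\re s\,\|x\|^2=-\re\gamma\,\|B_0^Tx\|^2,
\]
and $B_0^Tx\ne0$ by the Hautus test. Hence $K$ is universal.

In general, consider the pair $\diag(A,-I_q)$, $\diag(B,I_q)$. It has the same $r_\lambda$, and each $\rho_\lambda$ is larger by $q$. By the cases above it has a universal static gain of rank $r$. Factor this gain as $\left[\begin{smallmatrix}J\\E\end{smallmatrix}\right][C\ \ D]$ with inner dimension $r$, and take $F=-I_q$ and $H=0$.
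\end{IEEEproof}

Combining Theorems~\ref{lower} and~\ref{main} gives the following.

\begin{coro}\label{cor}
Let A1 and A2 hold, and let $\rho_\lambda=m$ for all $\lambda\in\Lambda$. Then the least rank of a universal controller for $\GG_\nu$ is $r$, the least number of states is $\max\{r-m,0\}$, and one controller attains both. A universal static gain exists if and only if $n_\lambda\le\nu m$ for all $\lambda\in\Lambda$.
\end{coro}

\begin{rem}
The hypothesis holds for $m=1$. It holds for $m$ decoupled integrator chains, where $d_0=m$. It also holds whenever each input passes through a stable first-order lag, because the rows that read the lag states belong to $Y_s$.
\end{rem}

\section{Static Consensus Design for Two-Input Agents}\label{s4}

\subsection{Exact Criterion}

Let $m=2$ and $\nu=2$. Then $\rho=\rho_\lambda$ does not depend on $\lambda$, and Corollary~\ref{cor} settles the case $\rho=2$.

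Suppose that $\rho=1$. Then all $d_\lambda=1$. After a change of input coordinates, $B=[b_1\ b_2]$, where $b_2$ is annihilated by $Y_s$ and by all $W_\lambda$. Let $b_0$ be the component of $b_1$ in the spectral subspace of $\Lambda$. By A2 it is cyclic for that subspace. Hence
\[
b_2=\varphi(A)b_0
\]
for a real polynomial $\varphi$ that vanishes on $\Lambda$. The derivatives of $\varphi$ at $\lambda$ of order less than $n_\lambda$ are determined by $b_1$ and $b_2$. Call $\lambda\in\Lambda$ \emph{blocked} if $n_\lambda\ge3$ and $\varphi'(\lambda)=\varphi''(\lambda)=0$, and put
\[
\Lambda_+=\{\eta\in\Lambda:n_\eta\ge2,\ \varphi'(\eta)\ne0\}.
\]

\begin{thm}\label{two}
Let A1 and A2 hold and $m=2$. A static gain that is universal for $\GG_2$ exists if and only if none of the following occurs:
\begin{itemize}
\item[(i)] $n_\lambda\ge5$ for some $\lambda\in\Lambda$;
\item[(ii)] $\rho=1$, some eigenvalue is blocked, and $\Lambda_+$ is empty;
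\item[(iii)] $\rho=1$, the eigenvalue $0$ is blocked, and every $\eta\in\Lambda_+$ has $n_\eta=2$ and $\varphi'(\eta)\in\R$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
By Theorems~\ref{lower} and~\ref{main} we may assume that all $n_\lambda\le4$, that $r=2$, and that $\rho=1$.

Let $[f]$ denote the sum of the principal parts of $f$ on $\Lambda$. For $G=K(sI-A)^{-1}B$, put $f_i=[G_{i1}]$ and $\tau=[\tr G]$. Then $G_{i2}=[\varphi f_i]$, and therefore
\begin{equation}\label{g12}
\tau=f_1+[\varphi f_2],\qquad G_{12}=[\varphi\tau]-[\varphi^2f_2].
\end{equation}
If the poles of $\tau$ have order at most two, then
\begin{equation}\label{pt}
[\varphi\tau]=\textstyle\sum_{\eta\in\Lambda_+}a_\eta(\tau)\varphi'(\eta)w_\eta .
\end{equation}
If in addition $0\notin\Lambda_+$ and the coefficients in (\ref{pt}) are real, conjugate terms cancel at $s=0$, so $[\varphi\tau](0)=0$.

\emph{Necessity.} Suppose that $K$ is universal and that (ii) or (iii) holds, with blocked eigenvalue $\lambda$. In both cases $\varphi^2f_2$ has no poles. Lemma~\ref{trace}, (\ref{g12}) and (\ref{pt}) then give $G_{12}(\lambda)=0$.

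At $\lambda$, the pole order of $G_{22}$ is at most $n_\lambda-3$. That of $G_{11}=\tr G-G_{22}$ is at most two, and that of $G_{21}$ is at most $n_\lambda$. So $\det(I+\gamma G)$ has pole order less than $n_\lambda$. Hence $\lambda$ is an eigenvalue of $A-\gamma BK$ for every $\gamma$, a contradiction.

\emph{Sufficiency, regular case.} Assume that (ii) and (iii) fail. The vector $b_1$ is maximal. By Lemmas~\ref{step} and~\ref{exist} and Theorem~\ref{close}, it is enough to satisfy (R3) in the first step, since (R3) is vacuous in the second.

For $n_\lambda\ge3$, take $x=\chi(A)b_0$ with $\chi=\varphi/(s-\lambda)$, so that $(A-\lambda I)x=b_2$. Let $k\in\cK(b_1)$ produce the principal parts $a_\eta w_\eta^2+c_\eta w_\eta$. Summing the residues of $\chi g$ on $\Lambda$ gives
\[
kx=c_\lambda\varphi'(\lambda)+\tfrac12a_\lambda\varphi''(\lambda)+\sum_{\eta\in\Lambda_+\setminus\{\lambda\}}\frac{a_\eta\varphi'(\eta)}{\eta-\lambda}.
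\]
The coefficients in this formula are free, subject to $a_{\bar\eta}=a_\eta\in\R$ and $c_{\bar\eta}=\bar c_\eta$.

Suppose that $kx$ vanishes for all such $k$. Then $\lambda$ is blocked. If $\lambda\ne0$, the terms of $\eta\neq 0$ and $\bar\eta$ have different moduli, and the term of $\eta=0$ has no partner. So $\Lambda_+$ is empty, which is (ii). If $\lambda=0$, then $\varphi'(\eta)$ is real for all $\eta\in\Lambda_+$. Thus a generic $k$ satisfies (R3), except in the following case.

\emph{Sufficiency, remaining case.} Now $0$ is blocked, $\varphi'$ is real on $\Lambda_+$, and some $\eta_0\in\Lambda_+$ has $n_{\eta_0}\ge3$. Note that $\eta_0\ne0$.

We use gains that vanish on the stable subspace. They correspond to arbitrary real strictly proper $f_1,f_2$ with poles only in $\Lambda$, of orders at most $n_\lambda$. In terms of the polynomial $h(f)=\varphi f-[\varphi f]$,
\begin{equation}\label{det}
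\det G=f_2h(f_1)-f_1h(f_2).
\end{equation}

First restrict the pole orders at $0$ to two. This describes a quotient agent with $n_0=2$ and the same $\varphi$, to which the regular case applies. Let $g$ be the function of its first step. By (\ref{z2}), the function of its second step is $fh(g)/g-h(f)$, where $f=k_2(sI-A)^{-1}b_1$.

For $\theta\in\C$, the function $f=\theta w_{\eta_0}^3+\bar\theta w_{\bar\eta_0}^3$ has $k_2b_1=0$ and produces at most simple poles on $\Lambda$. Its row therefore lies in the space $\cK$ of the second step. Also
\[
[\varphi^2f](0)=-2\re\big(\theta\varphi'(\eta_0)^2/\eta_0\big)
\]
is nonzero for suitable $\theta$. So the second regular step can be chosen with $[\varphi^2f](0)\ne0$.

The proof of Theorem~\ref{close} gives $G$ with admissible eigenvalues $z_1,z_2$, where $f_1\to g$ and $f_2/\varepsilon\to f$. The trace $\tau=z_1+z_2$ has real top coefficients and pole orders $o_\lambda=\min\{2,n_\lambda\}$. By (\ref{g12}) and (\ref{pt}), for small $\varepsilon$,
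\begin{equation}\label{nz}
h(f_1)(0)=-G_{12}(0)=[\varphi^2f_2](0)\ne0 .
\end{equation}

Fix such an $\varepsilon$ and this $\tau$, and return to the original $n_0$. Vary $f_2$, with $f_1=\tau-[\varphi f_2]$. The function $\Delta=\det G/\tau$ has pole orders at most $n_\lambda-o_\lambda$. We claim that the map from $f_2$ to these principal parts has a surjective derivative.

Variations of pole order at most two at $0$ create no pole of $\Delta$ there. As $\varepsilon\to0$, their action on the other principal parts tends to $f\mapsto[fh(g)/g]$. This map is onto, because $b_2$ is maximal in the second step. By (\ref{det}) and (\ref{nz}), the variation $s^{-i}$, for $3\le i\le n_0$, creates a pole of exact order $i-2$ at $0$. This proves the claim for small $\varepsilon$.

Hence there is a continuous family of gains with trace $\tau$ in which $\Delta$ has the principal part $t_1/s+t_2/s^2$ at $0$, while its other principal parts are unchanged. Here $t_2=0$ if $n_0=3$. The ratio $\Delta/\tau$ is holomorphic and small near $\HH$, and the eigenvalues of $G$ are
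\[
z_1=\tau\psi,\quad z_2=\Delta/\psi,\quad \psi=\tfrac12\big(1+\sqrt{1-4\Delta/\tau}\big).
\]
Their top coefficients are unchanged at $\lambda\ne0$ and are real at $0$. So $z_1$ remains admissible by Lemma~\ref{robust}.

Initially $z_2$ is regular and positive at $0$. For $t_2=0$ and small $t_1>0$, we therefore have $\re z_2>0$ on a fixed half disc about $0$. Elsewhere the proof of Lemma~\ref{robust} applies, so $z_2$ is admissible with a simple pole at $0$. If $n_0=4$, fix $t_1$ and apply Lemma~\ref{robust} once more with small $t_2>0$. The pole orders of $z_1$ and $z_2$ now add up to $n_\lambda$ at every $\lambda\in\Lambda$, and (\ref{prod}) proves universality.
\end{IEEEproof}

\begin{rem}
If (ii) or (iii) holds and (i) does not, Theorems~\ref{main} and~\ref{two} show that exactly one controller state is needed, although $r=m$. The hypothesis of Corollary~\ref{cor} therefore cannot be dropped.
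\end{rem}

\subsection{Illustrative Examples}

For the integrator of order $n$, Corollary~\ref{cor} gives the optimal pair $(\ell,q)=(\lceil n/2\rceil,\lceil n/2\rceil-1)$ on undirected graphs and $(n,n-1)$ on directed graphs. For $\dddot p_i=u_i$ on undirected graphs, an optimal controller is
\[
y_i=\begin{bmatrix}\dot p_i+2\ddot p_i-\xi_i\\p_i+2\dot p_i+\ddot p_i\end{bmatrix},\quad
\begin{aligned}u_i&=-\zeta_{i,1},\\ \dot\xi_i&=-\xi_i-\zeta_{i,2}.\end{aligned}
\]
Its modal characteristic polynomial is $(s+1)(s+\gamma)(s^2+\gamma s+\gamma)$, which is Hurwitz for all $\gamma>0$.

Next let $A$ be the companion matrix of $s^3(s^2+1)^2$, let $b_1$ be a cyclic vector, and put
\[
b_2=A^3(A^2+I)(I+tA)b_1,\qquad t\in\R .
\]
All these agents are controllable and have $r=m=2$ for $\nu=2$. The eigenvalue $0$ is blocked, $\Lambda_+=\{\pm\mathrm{i}\}$, and $\varphi'(\mathrm{i})=2(1+\mathrm{i}t)$. By Theorem~\ref{two}, a static gain works on all connected undirected graphs for all $\mu>0$ if and only if $t\ne0$.

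\section{Conclusion}\label{s5}

For agents satisfying A1 and A2, this paper has determined the least rank of a controller (\ref{ctl}) that works for every coupling strength, on undirected and on directed graphs. The least number of states has been found when $\rho_\lambda=m$ for all $\lambda\in\Lambda$, and the existence of a static gain has been decided for all two-input agents on undirected graphs. In the remaining cases, we have only placed the least number of states between $\max\{r-m,0\}$ and (\ref{qdef}). The design matches principal parts exactly, so it presupposes an exact agent model.

\begin{thebibliography}{10}
\bibitem{Li} Z. Li, Z. Duan, G. Chen, and L. Huang, ``Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 57, pp. 213--224, 2010.
\bibitem{Nguyen} D. H. Nguyen, ``Reduced-order distributed consensus controller design via edge dynamics,'' arXiv preprint, Aug. 2015.
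\bibitem{Tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol. 153, 2023; arXiv:2203.11708.
\bibitem{Tuna} S. E. Tuna, ``Conditions for synchronizability in arrays of coupled linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 54, pp. 2416--2420, 2009; arXiv:0811.3530.
\bibitem{Liu1} Z. Liu, A. Saberi, and A. A. Stoorvogel, ``Scale-free non-collaborative linear protocol design for a class of homogeneous multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, 2024.
\bibitem{Liu2} Z. Liu, A. Saberi, A. A. Stoorvogel, and D. Nojavanzadeh, ``Scale-free $H_2$ almost state synchronization for homogeneous networks of non-introspective agents,'' arXiv:2006.01890, 2020.
\bibitem{Hansson} J. Hansson and E. Tegling, ``A closed-loop design for scalable high-order consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
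\bibitem{Mayne} D. Q. Mayne, ``The design of linear multivariable systems,'' \emph{Automatica}, vol. 9, pp. 201--207, 1973.
\bibitem{FF} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, pp. 417--425, 1958.
\bibitem{Ball} C. S. Ballantine, ``Stabilization by a diagonal matrix,'' \emph{Proc. Amer. Math. Soc.}, vol. 25, pp. 728--734, 1970.
\end{thebibliography}

\end{document}
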